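\documentclass{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{booktabs}
\usepackage{tikz}
\usepackage{xspace}
\usepackage[noend]{algpseudocode}
\usepackage{algorithm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\MCBI}{\textsc{MCBI}\xspace}
\newcommand{\MMCBI}{\textsc{max-MCBI}\xspace}
\newcommand{\inst}{\mathcal{I}}
\newcommand{\mat}{\mathcal{M}}
\newcommand{\opt}{\mathrm{OPT}}
\DeclareMathOperator{\spn}{span}

\title{An Approximability Trichotomy for\\ Minimum Cycle Bases Intersection}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Given $k$ unweighted graphs on the same $n$ vertices, \MMCBI asks for a minimum cycle basis of each graph so that the bases have as many common cycles as possible. For every fixed bound $\Delta$ on the degree and $\gamma$ on the length of the basis cycles, we determine how the best ratio of a randomized polynomial-time approximation grows with the constant $k$, assuming $\mathrm{NP}\not\subseteq\mathrm{BPP}$. Besides the known polynomial cases, there are exactly two behaviours. For the five pairs $(\Delta,\gamma)=(3,5)$, $(3,6)$, $(3,7)$, $(4,4)$, $(5,4)$, the ratio is $k/\log^2k$ up to a factor polynomial in $\log\log k$. For every other NP-hard pair, it is $(1/4+o(1))k$. The same partition governs the parameterization by solution size. In the first group, the problem is fixed-parameter tractable for $k=n^{o(1)}$ and W[1]-hard for $k\le n^{\varepsilon}$. In the second, it is fixed-parameter tractable for $k=o(\log n)$ and W[1]-hard for $k\le\varepsilon\log n$.
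\end{abstract}

\section{Introduction}
\label{sec:intro}

The rings of a molecule are often described by a minimum cycle basis of its graph. Such a basis can be computed in polynomial time~\cite{Horton}, but it need not be unique~\cite{Vismara}. This matters when a molecule is followed along a dynamics trajectory. Each time step gives a graph on the same atoms, and two bases may differ merely because ties were broken differently. To identify the rings that persist, Aboulfath, Watel, Weisser, Mautor and Barth~\cite{AWWMB} introduced \MMCBI: choose a minimum cycle basis in each of $k$ graphs so as to maximize the number of cycles that belong to all the bases. The decision version, \MCBI, asks whether this number can reach $K$.

Their analysis uses the maximum degree $\Delta$ and the maximum length $\gamma$ of a cycle in a minimum cycle basis. The problem is polynomial when $k=2$, when $\Delta\le2$, when $\gamma\le3$, and when $(\Delta,\gamma)=(3,4)$. We call the remaining pairs $(\Delta,\gamma)$ \emph{hard}. For each of them, they prove NP-completeness with $k=3$. When $k$ is allowed to be polynomial in the number $n$ of vertices, they also prove W[1]-hardness in $K$ and inapproximability within $k^{1-\varepsilon}$. They give a $k$-approximation and ask how small $k$ can be in the last two hardness results. (We write approximation ratios as numbers at least $1$.)

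Results on related problems sharpen this picture. \MMCBI is a case of $k$-matroid intersection, for which local search has ratio $k/2+\varepsilon$~\cite{LSV}. After the linear lower bounds of~\cite{LST,MZ}, Hajiaghayi and Mittal~\cite{HM} showed that the best ratio for both $k$-matroid intersection and $k$-dimensional matching is $(1/4+o(1))k$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$. Their algorithm applies to \MMCBI. However, the reduction of~\cite{AWWMB} encodes only stable sets in graphs of degree at most $k$. Combined with~\cite{BK}, it gives a lower bound of order $k/\log^2k$. For a hard pair and a large fixed $k$, earlier work thus places the best ratio between $\Omega(k/\log^2k)$ and $(1/4+o(1))k$.

\textbf{Our contributions.}
We show that every hard pair lies at one of the two ends of this interval, up to a factor $(\log\log k)^{O(1)}$ at the lower end, and we determine which end. Call the five pairs
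\[
(\Delta,\gamma)\in\{(3,5),\ (3,6),\ (3,7),\ (4,4),\ (5,4)\}
\]
\emph{sparse}, and call the other hard pairs \emph{dense}. A pair is dense exactly when it is coordinatewise at least $(3,8)$, $(4,5)$ or $(6,4)$.

For the sparse pairs we give a randomized algorithm with ratio $\widetilde O(k/\log^2k)$, polynomial for each fixed $k$, where $\widetilde O$ hides a polynomial in $\log\log k$. These pairs include the two at which hardness is proved in~\cite{AWWMB}. For the dense pairs we encode $k$-dimensional matching exactly, so that $k/4$ is asymptotically optimal unless $\mathrm{NP}\subseteq\mathrm{BPP}$. We also locate the number of graphs at which W[1]-hardness begins: it is $n^{\Theta(1)}$ for sparse pairs and $\Theta(\log n)$ for dense pairs. Together with the observation that three graphs already rule out an approximation scheme unless $\mathrm P=\mathrm{NP}$, this answers the question of~\cite{AWWMB}. Table~\ref{tab:results} collects the statements.

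\begin{table}[ht]
\centering
\caption{Results for a fixed hard pair $(\Delta,\gamma)$ and any fixed $\varepsilon>0$. The first two rows concern randomized polynomial time for large fixed $k$, and the second assumes $\mathrm{NP}\not\subseteq\mathrm{BPP}$. Running times omit polynomial factors. Entries marked $\dagger$ follow directly from~\cite{AWWMB} and other known results.}
\label{tab:results}
\setlength{\tabcolsep}{4pt}
\begin{tabular}{l|ll|ll}
\toprule
 & \multicolumn{2}{c|}{Sparse pairs} & \multicolumn{2}{c}{Dense pairs}\\
\midrule
Ratio achieved & $\widetilde O(k/\log^2k)$ & Thm.~\ref{theo:approx} & $(1/4+o(1))k$ $^\dagger$ & Thm.~\ref{theo:general}\\
Lower bound on ratio & $\Omega(k/\log^2k)$ $^\dagger$ & Thm.~\ref{theo:hard:all} & $k/(4+\varepsilon)$ & Thm.~\ref{theo:hard:dense}\\
\midrule
Exact algorithm & $(O(k))^K$ & Thm.~\ref{theo:fpt} & $2^{O(kK)}$ $^\dagger$ & Thm.~\ref{theo:general}\\
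FPT in $K$ for & $k=n^{o(1)}$ & Thm.~\ref{theo:fpt} & $k=o(\log n)$ $^\dagger$ & Thm.~\ref{theo:general}\\
W[1]-hard in $K$ for & $k\le n^\varepsilon$ $^\dagger$ & Thm.~\ref{theo:hard:all} & $k\le\varepsilon\log n$ & Thm.~\ref{theo:hard:dense}\\
\bottomrule
\end{tabular}
\end{table}

The main step is a structural result, Theorem~\ref{theo:circuits}: for a sparse pair, each cycle belongs to only $2^{O(t)}$ circuits of size $t$ in the matroid of any one graph. The geometric intuition is as follows. Many cycles of length $l$ can be made interchangeable by placing them along a tube tiled with shorter cycles. The triangular, square and hexagonal lattices provide such tubes for $(6,4)$, $(4,5)$ and $(3,8)$. For four of the sparse pairs, tubes are excluded by the Euler count that classifies the Platonic solids. The pair $(3,7)$ passes that test, and is handled by an argument based on the parity of $7$.

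Section~\ref{sec:def} sets up the notation, and Section~\ref{sec:general} records the algorithms inherited from matroid intersection. Section~\ref{sec:hardness} contains the reductions. Section~\ref{sec:sparse} proves the circuit bound and derives the algorithms for the sparse pairs.

\section{Formal Definitions}
\label{sec:def}

Graphs are simple and unweighted, and logarithms are in base $2$. A \emph{cycle} of a graph $G$ is a set of edges in which every vertex has even degree. It is \emph{elementary} if it forms a connected $2$-regular subgraph. Its length $\omega(c)$ is its number of edges. Under symmetric difference $\oplus$, the cycles form a vector space $Z(G)$ over $\mathbb F_2$. We write $\bigoplus D$ for the sum of a set $D$ of cycles. A \emph{minimum cycle basis} is a basis of $Z(G)$ of least total length.

\begin{problem}[\MMCBI~\cite{AWWMB}]
The input is a list of graphs $G_1,\dots,G_k$ on a common set of $n$ vertices. A set of cycles is \emph{feasible} if, for each $i$, it is contained in some minimum cycle basis of $G_i$. Find a feasible set of the largest size, denoted by $\opt$.
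\end{problem}

\MCBI asks whether $\opt\ge K$. We denote by $\inst(\Delta,\gamma)$ the class of instances in which every $G_i$ has maximum degree at most $\Delta$ and has no cycle longer than $\gamma$ in a minimum cycle basis. This class grows with $\Delta$ and $\gamma$, which are constants throughout. A randomized algorithm has \emph{ratio} $\rho$ if it returns a feasible set whose size is at least $\opt/\rho$ with probability at least $2/3$.

Let $S_l(G)$ be the span of the cycles of $G$ of length less than $l$. A cycle of length $l$ is \emph{relevant}~\cite{Vismara} if it is not in $S_l(G)$. A relevant cycle is elementary and chordless, since otherwise it is a sum of shorter cycles. We use the following standard description of minimum cycle bases (see also~\cite[Section~5]{AWWMB}). A proof is given in Appendix~\ref{app:proof}.

\begin{lemma}
\label{lem:levels}
A set $B$ of cycles of $G$ is contained in a minimum cycle basis if and only if, for every $l$, its members of length $l$ are linearly independent modulo $S_l(G)$.
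\end{lemma}

Given an instance in $\inst(\Delta,\gamma)$, let $U$ be the set of cycles of $\bigcap_iG_i$ that are relevant in every $G_i$. Let $\mat_i$ be the binary matroid on $U$ in which a cycle of length $l$ is represented by its class in the $l$-th summand of $\bigoplus_{l\le\gamma}Z(G_i)/S_l(G_i)$. By Lemma~\ref{lem:levels}, the feasible sets are the common independent sets of $\mat_1,\dots,\mat_k$. The set $U$ and these representations can be computed in polynomial time, by listing the elementary cycles of length at most $\gamma$ and using Gaussian elimination.

A \emph{circuit} is a minimal dependent set of a matroid. A circuit $C$ of $\mat_i$ consists of at least two cycles, all of the same length $l$. It satisfies $\bigoplus C\in S_l(G_i)$, and no nonempty proper subset of $C$ has this property. Two elements that form a circuit are \emph{parallel}. A set of pairwise nonadjacent vertices of a graph is called \emph{stable}.

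\section{General Case, Approximability and Parameterized Complexity}
\label{sec:general}

The bounds of this section are direct applications of known matroid algorithms.

\begin{theorem}
\label{theo:general}
Fix $\Delta$ and $\gamma$. On $\inst(\Delta,\gamma)$:
\begin{enumerate}
\item \MMCBI has a randomized algorithm with ratio $k/4+O(k/\log k)$ that runs in polynomial time for each fixed $k$.
\item \MCBI can be solved in time $2^{O(kK)}(kn)^{O(1)}$. In particular, it is FPT with respect to $K$ when $k=o(\log n)$.
\end{enumerate}
\end{theorem}
\begin{proof}
Theorem~1.2 of~\cite{HM} gives the first guarantee for the intersection of any $k$ matroids with polynomial-time independence tests. We apply it to $\mat_1,\dots,\mat_k$.

The second statement uses representative families, as in~\cite{Marx,FLPS}. Let $\mathcal F$ be a family of independent sets of size $p$ in a matroid represented over $\mathbb F_2$. A set \emph{fits} another if they are disjoint and their union is independent. By~\cite{LMPS}, in deterministic time $2^{O(p+q)}$ times a polynomial, one can compute $\mathcal F'\subseteq\mathcal F$ with $|\mathcal F'|\le\binom{p+q}{p}$ such that every set of size $q$ that fits a member of $\mathcal F$ also fits a member of $\mathcal F'$.

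Work in the direct sum of the $\mat_i$, and identify each cycle of $U$ with the set of its $k$ copies. Start from the family $\{\emptyset\}$. In round $j=1,\dots,K$, extend each retained set by one cycle in all feasible ways, and reduce the resulting family with $p=kj$ and $q=k(K-j)$. By induction, if a feasible set of size $K$ exists, then after each round some retained set extends to one. At most $2^{kK}$ sets are retained per round, which gives the running time.

If $k=o(\log n)$, the factor $2^{O(kK)}$ is at most $n$ once $n$ exceeds a function of $K$. For smaller $n$, it is bounded by a function of $K$.
\qed
\end{proof}

\section{Hardness of \MCBI}
\label{sec:hardness}

A \emph{partition system} consists of a finite set $X$ and partitions $\Pi_1,\dots,\Pi_k$ of $X$ such that no two elements share a block in all $k$ partitions. A \emph{packing} is a subset of $X$ that meets every block of every $\Pi_i$ at most once.

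The reduction of~\cite{AWWMB} joins two squares by an antiprism, or two pentagons by a prism. In our terms, it encodes blocks of size two. We stack these gadgets to encode blocks of any size, and we add a hexagonal gadget for degree three.

\begin{lemma}
\label{lem:tubes}
Given a partition system and $l\in\{4,5,8\}$, one can build in polynomial time $k$ graphs on $l|X|$ vertices, and distinct cycles $c_x$ for $x\in X$, such that the feasible sets are exactly the sets $\{c_x:x\in X'\}$ with $X'$ a packing. For $l=4,5,8$, the instance belongs to $\inst(6,4)$, $\inst(4,5)$, $\inst(3,8)$ respectively. If all blocks have size at most two, it belongs to $\inst(4,4)$ for $l=4$ and to $\inst(3,5)$ for $l=5$.
\end{lemma}

\begin{figure}[ht]
\centering
\begin{tikzpicture}[scale=0.5]
\begin{scope}
\foreach \j in {0,1,2} {\draw[very thick] (0,\j)--(4,\j);}
\foreach \r in {0,...,4} {\draw (\r,0)--(\r,2);}
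\foreach \j in {0,1} {\foreach \r in {0,...,3} {\draw (\r,\j)--(\r+1,\j+1);}}
\foreach \j in {0,1,2} {\foreach \r in {0,...,4} {\fill (\r,\j) circle (0.13);}}
\node at (2,-0.9) {$l=4$};
\end{scope}
\begin{scope}[xshift=6cm]
\foreach \j in {0,1,2} {\draw[very thick] (0,\j)--(5,\j);}
\foreach \r in {0,...,5} {\draw (\r,0)--(\r,2);}
\foreach \j in {0,1,2} {\foreach \r in {0,...,5} {\fill (\r,\j) circle (0.13);}}
\node at (2.5,-0.9) {$l=5$};
\end{scope}
\begin{scope}[xshift=13cm]
\foreach \j in {0,1,2} {\draw[very thick] (0,\j)--(8,\j);}
\foreach \r in {1,3,5,7} {\draw (\r,0)--(\r,1);}
\foreach \r in {0,2,4,6,8} {\draw (\r,1)--(\r,2);}
\foreach \j in {0,1,2} {\foreach \r in {0,...,8} {\fill (\r,\j) circle (0.13);}}
\node at (4,-0.9) {$l=8$};
\end{scope}
\end{tikzpicture}
\caption{The tube of a block with three elements. Rings are drawn in bold. The left and right sides of each picture are identified.}
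\label{fig:tubes}
\end{figure}

\begin{proof}
The vertex set is $X\times\mathbb Z_l$, and we call $r$ the \emph{position} of $(x,r)$. Every graph contains, for each $x$, the \emph{ring} $c_x$ with edges $(x,r)(x,r+1)$, $r\in\mathbb Z_l$. Order each block of $\Pi_i$ as $x_1,x_2,\dots$. In $G_i$, join consecutive rings $c_{x_j}$ and $c_{x_{j+1}}$ by the following \emph{band} of edges (Figure~\ref{fig:tubes}):
\begin{itemize}
\item if $l=4$, the edges $(x_j,r)(x_{j+1},r)$ and $(x_j,r)(x_{j+1},r+1)$ for all $r$;
\item if $l=5$, the edges $(x_j,r)(x_{j+1},r)$ for all $r$;
\item if $l=8$, the edges $(x_j,r)(x_{j+1},r)$ for $r\equiv j\pmod 2$.
\end{itemize}
Each block thus gives one connected component of $G_i$, its \emph{tube}. The degree bounds are immediate. No band edge belongs to all $k$ graphs, so the rings are the only common elementary cycles.

The edges of a band are cyclically ordered. Two consecutive ones, together with the ring edges between them, form a \emph{face}. A face is a triangle, a square or a hexagon respectively, and so is shorter than $l$. The faces of a band sum to $c_{x_j}\oplus c_{x_{j+1}}$. Hence all rings of a tube are equal modulo $S_l(G_i)$.

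A band is an edge cut, so a cycle contains an even number of its edges. These edges can be removed by adding faces of that band. Doing so for every band leaves a sum of rings. Rings and faces therefore span $Z(G_i)$, and no cycle longer than $l$ is relevant.

For a tube $T$ and a cycle $z$, let $\psi_T(z)$ be the parity of the number of edges of $z$ in $T$ that join positions $l-1$ and $0$. Each edge changes the position by $0$ or $\pm1$. Along an elementary cycle shorter than $l$, these changes sum to a multiple of $l$ of absolute value less than $l$, that is, to zero. Such a cycle passes from $l-1$ to $0$ as often as from $0$ to $l-1$. Thus the linear form $\psi_T$ vanishes on $S_l(G_i)$. It equals $1$ on the rings of $T$ and $0$ on the other rings.

Consequently, a set of rings is independent modulo $S_l(G_i)$ exactly when it has at most one ring in each tube of $G_i$. Lemma~\ref{lem:levels} completes the proof.
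\qed
\end{proof}

\begin{theorem}
\label{theo:hard:dense}
Fix a dense pair $(\Delta,\gamma)$ and $\varepsilon>0$. On $\inst(\Delta,\gamma)$:
\begin{enumerate}
\item For every sufficiently large fixed $k$, \MMCBI has no randomized polynomial-time algorithm with ratio $k/(4+\varepsilon)$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$.
\item \MCBI is W[1]-hard with respect to $K$, even when $k\le\varepsilon\log n$.
\end{enumerate}
\end{theorem}
\begin{proof}
The class $\inst(\Delta,\gamma)$ contains $\inst(6,4)$, $\inst(4,5)$ or $\inst(3,8)$, so Lemma~\ref{lem:tubes} applies to every partition system.

In $k$-dimensional matching, we are given a set $X$ of $k$-tuples and seek a largest subset in which no two tuples agree in any coordinate. Let $\Pi_i$ group the tuples by their $i$-th coordinate. This is a partition system whose packings are the matchings. By~\cite[Theorem~1.5]{HM}, for all sufficiently large $k$, approximating this problem within $k/(4+\varepsilon)$ is NP-hard under randomized reductions. This proves the first statement.

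For the second, we reduce from the W[1]-hard problem of finding a clique of size $q\ge2$ in a graph $H$. We follow Marx's grid tiling reduction (see~\cite{PA}), and test equalities one bit at a time. Name the vertices of $H$ by distinct strings of $b=\lceil\log|V(H)|\rceil$ bits. Let $X$ be the set of tuples $(i,j,u,v)$, with $1\le i,j\le q$ and $u,v\in V(H)$, such that $u=v$ if $i=j$, and $uv\in E(H)$ if $i\ne j$. We say that this tuple lies in the \emph{cell} $(i,j)$.

A \emph{link} is a pair of adjacent cells of the $q\times q$ grid. The \emph{key} of a tuple is $u$ for a link between $(i,j)$ and $(i,j+1)$, and it is $v$ for a link between $(i,j)$ and $(i+1,j)$. Split the links into four matchings. For each matching and each $h\in\{1,\dots,b\}$, define a partition of $X$ as follows. For every link $(\alpha,\alpha')$ of the matching and every $\sigma\in\{0,1\}$, one block consists of the tuples of $\alpha$ whose key has $h$-th bit $\sigma$ and the tuples of $\alpha'$ whose key has $h$-th bit $1-\sigma$. Empty blocks are dropped, and tuples of unmatched cells form singletons. Add the partition into cells and the partition into singletons. This gives a partition system with $k=4b+2$.

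Two tuples of linked cells share a block in some partition exactly when their keys differ. A packing of size $K=q^2$ is therefore a choice of one tuple per cell such that $u$ has a constant value $u_i$ on row $i$, and $v$ has a constant value $v_j$ on column $j$. The diagonal cells force $u_i=v_i$, and the other cells force $u_1,\dots,u_q$ to be a clique. Conversely, a clique gives such a packing.

Finally, apply Lemma~\ref{lem:tubes} and add isolated vertices until $n\ge2^{k/\varepsilon}$. For fixed $\varepsilon$, this number is polynomial in $|V(H)|$.
\qed
\end{proof}

For blocks of size two, we recover the reduction of~\cite{AWWMB}. Combining it with known hardness results gives the lower bounds needed for the sparse pairs.

\begin{theorem}
\label{theo:hard:all}
There is a constant $c>0$ such that the following hold on $\inst(\Delta,\gamma)$, for every hard pair $(\Delta,\gamma)$.
\begin{enumerate}
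\item For every sufficiently large fixed $k$, \MMCBI has no randomized polynomial-time algorithm with ratio $ck/\log^2k$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$.
\item For every fixed $k\ge3$, \MMCBI is NP-hard to approximate within any constant smaller than $95/94$.
\item For every $\varepsilon>0$, \MCBI is W[1]-hard with respect to $K$, even when $k\le n^\varepsilon$.
\end{enumerate}
\end{theorem}
\begin{proof}
The class contains $\inst(4,4)$ or $\inst(3,5)$. Let $H$ have maximum degree at most $k-1$, with $k\ge2$. Its edges can be split into $k$ matchings in polynomial time~\cite{MG}. Completing each matching with singletons gives a partition system with blocks of size at most two, whose packings are the stable sets of $H$. For large fixed $d$, maximum stable set in degree $d$ is hard to approximate within $\Omega(d/\log^2d)$ unless $\mathrm{NP}\subseteq\mathrm{BPP}$~\cite{BK}. Lemma~\ref{lem:tubes} gives the first statement. For the third, take an arbitrary graph $H$ and $k=|V(H)|$, and add isolated vertices until $n\ge k^{1/\varepsilon}$.

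By~\cite{CC}, $3$-dimensional matching is NP-hard to approximate within any constant below $95/94$, even if each element occurs in exactly two triples. The corresponding blocks have size two. Adding $k-3$ partitions into singletons gives the second statement.
\qed
\end{proof}

\section{Cases $\gamma=4$, $\Delta\le5$, and $\gamma\le7$, $\Delta=3$}
\label{sec:sparse}

We first bound the number of circuits in the matroid of one graph $G=G_i$, for a sparse pair. Fix a length $l\le\gamma$. Choose a basis $P$ of $S_l(G)$ that consists of elementary cycles shorter than $l$. Let $L$ be the set of relevant cycles of $G$ of length $l$, and let $Y=P\cup L$. Since degrees are at most $5$ and lengths are at most $7$, there is an absolute integer constant $a$ such that each vertex lies on at most $a$ members of $Y$. An edge is \emph{branching} if it belongs to at least three members of $Y$.

Let $C\subseteq L$ be a circuit of $\mat_i$ of size $t$. There is a unique $D\subseteq P$ with $\bigoplus D=\bigoplus C$. Put $Q=C\cup D$, and let $W$ be the subgraph formed by the union of the cycles in $Q$. We will show that $W$ has $O(t)$ branching edges, although $W$ itself may be large. This will let us describe $C$ with $O(t)$ bits, given one of its members.

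Let $n_W$ and $m$ be the numbers of vertices and edges of $W$. For an edge $e$ of $W$, let $\mu(e)$ be the number of members of $Q$ that contain it. As $\bigoplus Q=0$, this number is positive and even. Define the nonnegative integers
\[
h=\sum_{e\in E(W)}(\mu(e)-2),\qquad \delta=\dim Z(W)-\dim\spn(Q).
\]

\begin{lemma}
\label{lem:euler}
No nonempty proper subset of $Q$ sums to zero. Moreover,
\begin{equation}
\label{eq:euler}
|Q|=m-n_W+2-\delta\qquad\text{and}\qquad 2m+h\le(l-1)|Q|+t.
\end{equation}
\end{lemma}
\begin{proof}
Suppose that $C'\cup D'$ is nonempty and sums to zero, where $C'\subseteq C$ and $D'\subseteq D$. Since $P$ is linearly independent, $C'$ is nonempty. Since $\bigoplus C'\in S_l(G)$, we have $C'=C$, and then $D'=D$ by uniqueness.

It follows that $\dim\spn(Q)=|Q|-1$. It also follows that $W$ is connected, because the members of $Q$ in one component sum to zero. Hence $\dim Z(W)=m-n_W+1$, which gives the equality. Finally, $2m+h$ is the total length of the members of $Q$. Exactly $t$ of them have length $l$, and the others are shorter.
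\qed
\end{proof}

\begin{lemma}
\label{lem:spherical}
If $\Delta\le5$ and $l\le4$, then $m\le5t+30$. If $\Delta=3$ and $l\le6$, then $m\le3t+30$.
\end{lemma}
\begin{proof}
In the first case $n_W\ge2m/5$, so \eqref{eq:euler} gives $2m\le3(3m/5+2)+t$. In the second case $n_W\ge2m/3$, so it gives $2m\le5(m/3+2)+t$.
\qed
\end{proof}

The case $\Delta=3$, $l=7$ remains, and we assume it in the next two lemmas. Every vertex of $W$ now has degree $2$ or $3$ in $W$. Call such a vertex \emph{singular} if it has degree $2$ in $W$, is incident with an edge $e$ with $\mu(e)\ge4$, or lies on a member of $C$. The other vertices of $W$ are \emph{regular}.

\begin{lemma}
\label{lem:singular}
There are at most $8t+12$ singular vertices, and $\delta\le(t+12)/6$.
\end{lemma}
\begin{proof}
Let $n_2$ be the number of vertices of degree $2$ in $W$. Then $n_W=(2m+n_2)/3$, so $|Q|=(m-n_2)/3+2-\delta$. Substituting into the inequality of \eqref{eq:euler}, the terms in $m$ cancel and we obtain
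\[
h+2n_2+6\delta\le t+12.
\]
At most $h/2$ edges have $\mu(e)\ge4$. The number of singular vertices is therefore at most $n_2+h+7t\le8t+12$.
\qed
\end{proof}

Around regular vertices, the members of $D$ behave like the faces of a surface. The next lemma says, in effect, that a relevant $7$-cycle on this part of the surface is one-sided. The proof itself uses no topology.

\begin{lemma}
\label{lem:onesided}
Let $y\in L$ be a cycle of $W$ whose vertices are all regular. There is a linear form $\varphi_y$ on $Z(W)$ such that $\varphi_y(y)=1$, and $\varphi_y$ vanishes on $Q$ and on every cycle that is vertex-disjoint from $y$.
\end{lemma}
\begin{proof}
Let $v_1,\dots,v_7$ be the vertices of $y$ in order, and let $e_j=v_jv_{j+1}$, with indices modulo $7$. Let $f_j$ be the third edge at $v_j$. Since $y$ is chordless, the edges $f_j$ are distinct, and none of them is in $y$.

Each of the edges $e_{j-1},e_j,f_j$ belongs to exactly two members of $Q$, and each member through $v_j$ uses two of these three edges. Thus each of the three pairs of edges is used by exactly one member. These members are in $D$, because $v_j$ is regular, so they have length at most $6$.

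Choose a member $F_0\in Q$ containing $e_0=e_7$. For $j=1,\dots,7$, define a member $F_j$ containing $e_j$ as follows.
\begin{itemize}
\item If $F_{j-1}$ contains $e_j$, set $F_j=F_{j-1}$.
\item Otherwise $F_{j-1}$ contains $e_{j-1}$ and $f_j$. Let $F_j$ be the member containing $f_j$ and $e_j$, and call $j$ a \emph{switch}. Then $F_{j-1}$ and $F_j$ are the two members of $Q$ that contain $f_j$.
\end{itemize}
Step $j$ is a bijection from the two members containing $e_{j-1}$ to the two members containing $e_j$, and exactly one of the two makes a switch. The two choices of $F_0$ therefore give complementary sets of switches in $\{1,\dots,7\}$. We choose $F_0$ so that its set $J$ of switches has $|J|\le3$.

We claim that $F_7\ne F_0$. Suppose otherwise, and read the sequence $(F_j)$ cyclically. If $|J|\le1$, a single member of $D$ contains all seven edges of $y$, which is impossible. So $|J|\in\{2,3\}$. For $j\in J$, let $j'$ be the next switch in cyclic order, and let $y_j=\{e_j,\dots,e_{j'-1}\}$. These arcs partition $y$. The cycle $F_j$ is the disjoint union of $y_j$, of $\{f_j,f_{j'}\}$, and of a set $R_j$ of at most $4-|y_j|$ further edges. When these decompositions are summed over $j\in J$, the terms $\{f_j,f_{j'}\}$ cancel, and
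\[
y\oplus\bigoplus_{j\in J}F_j=\bigoplus_{j\in J}R_j .
\]
The left side is a cycle, and the right side has at most $4|J|-7\le5$ edges. Thus $y$ is a sum of cycles of length at most $6$. This contradicts the relevance of $y$ and proves the claim.

Hence $F_0$ and $F_7$ are the two members of $Q$ that contain $e_7$. Writing $[\cdot]$ for an indicator in $\mathbb F_2$, define
\[
\varphi_y(z)=[e_7\in z]+\sum_{j\in J}[f_j\in z].
\]
Then $\varphi_y(y)=1$. All the edges involved have an endpoint on $y$, so $\varphi_y$ vanishes on cycles that are vertex-disjoint from $y$. For $z\in Q$, since $F_{j-1}=F_j$ whenever $j\notin J$,
\[
\varphi_y(z)=[z=F_0]+[z=F_7]+\sum_{j=1}^{7}\bigl([z=F_{j-1}]+[z=F_j]\bigr)=0 .
\]
This completes the proof.
\qed
\end{proof}

\begin{lemma}
\label{lem:branching}
There is an absolute integer constant $\beta$ such that, for every sparse pair and every $l\le\gamma$, the graph $W$ contains at most $\beta t$ branching edges.
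\end{lemma}
\begin{proof}
By Lemma~\ref{lem:spherical}, we may assume that $\Delta=3$ and $l=7$. A branching edge $e$ of $W$ either has $\mu(e)\ge4$ or belongs to a member of $Y\setminus Q$. Edges of the first kind have singular endpoints, so there are $O(t)$ of them by Lemma~\ref{lem:singular}. Since members of $Y$ have at most seven edges, it suffices to show that $O(t)$ members of $Y\setminus Q$ have a vertex in $W$.

At most $a(8t+12)$ of them contain a singular vertex. Call the others \emph{inner}. All edges of $G$ at a regular vertex belong to $W$. By following an inner cycle from one of its vertices in $W$, we see that it lies entirely in $W$ and that all its vertices are regular.

The inner members of $P$ are linearly independent modulo $\spn(Q)$. Indeed, suppose that $\bigoplus P'=\bigoplus Q'$ with $P'\subseteq P\setminus D$ and $Q'\subseteq Q$. Then $\bigoplus(Q'\cap C)\in S_7(G)$, so $Q'\cap C$ is $\emptyset$ or $C$. Replacing $Q'$ by $Q\setminus Q'$ if necessary, we may assume that $Q'\subseteq D$. The independence of $P$ now gives $P'=\emptyset$. Hence $P$ has at most $\delta$ inner members.

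Among the inner members of $L$, take a maximal family of pairwise vertex-disjoint ones. The forms of Lemma~\ref{lem:onesided} show that this family is linearly independent in $Z(W)/\spn(Q)$, so it has at most $\delta$ members. By maximality, every inner member of $L$ passes through one of its at most $7\delta$ vertices. Hence $L$ has at most $7a\delta$ inner members.

The total is at most $a(8t+12)+(7a+1)\delta$, which is $O(t)$ by Lemma~\ref{lem:singular}.
\qed
\end{proof}

\begin{theorem}
\label{theo:circuits}
There is an absolute constant $A\ge1$ with the following property. For every sparse pair $(\Delta,\gamma)$, every instance in $\inst(\Delta,\gamma)$, every $i$ and every $t\ge2$, each $s\in U$ belongs to at most $A^t$ circuits of $\mat_i$ of size $t$.
\end{theorem}
\begin{proof}
Let $l=\omega(s)$. Fix $P$ and $Y$ as above, and fix orders on $Y$ and on the edges of $G_i$. Let $C\ni s$ be a circuit of size $t$, with associated set $Q$ and graph $W$.

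Start with $Q'=\{s\}$. While $\bigoplus Q'\ne0$, take the first edge $e$ of $\bigoplus Q'$ and add to $Q'$ the first member of $Q\setminus Q'$ that contains $e$. Such a member exists, because $e$ lies in an odd number of members of $Q'$ and in an even number of members of $Q$. By Lemma~\ref{lem:euler}, the process stops exactly when $Q'=Q$.

If $e$ is not branching, the added cycle is the only member of $Y\setminus Q'$ that contains $e$. If $e$ is branching, record the rank of the added cycle among the members of $Y$ that contain $e$. This is a letter in $\{1,\dots,a\}$. A given edge is selected at most $a$ times, since each selection adds a new cycle through it. By Lemma~\ref{lem:branching}, the recorded word has length at most $a\beta t$. Pad it to exactly this length.

From $s$ and the word, one can replay the process without knowing $C$, and recover $Q$ and then $C=Q\cap L$. There are thus at most $a^{a\beta t}$ such circuits, and we take $A=a^{a\beta}$.
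\qed
\end{proof}

We now turn to the algorithms. Feasible sets are the stable sets of the hypergraph of circuits. Ratios sublinear in the degree are known for hypergraphs~\cite{AHL}, but Theorem~\ref{theo:circuits} bounds the degree only for each circuit size separately. We therefore remove the large circuits first, by the standard method of sampling and deletion~\cite{AS}.

Let $\Gamma$ be the graph on $U$ in which two cycles are adjacent if they are parallel in some $\mat_i$. By Theorem~\ref{theo:circuits}, its maximum degree is at most $A^2k$. Let $1/p$ be the least power of two that is at least $\sqrt{8A^3k}$, and let $d=\lceil4A^2kp\rceil$. Both $1/p$ and $d$ are $\Theta(\sqrt k)$. Algorithm~\ref{algo:sample} calls an algorithm \textsc{Stable} with ratio $\rho(d)$ for maximum stable set in graphs of maximum degree at most $d$.

\begin{algorithm}
\caption{One round of the approximation for sparse pairs}
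\label{algo:sample}
\begin{algorithmic}[1]
\Function{Round}{$\mat_1,\dots,\mat_k$}
\State put each $s\in U$ in $R$ independently with probability $p$
\State $R_1\gets\{s\in R: s$ is in a circuit $C\subseteq R$ of some $\mat_i$ with $|C|\ge3\}$
\State $R_2\gets\{s\in R: s$ has more than $d$ neighbours in $\Gamma[R]\}$
\State $R'\gets R\setminus(R_1\cup R_2)$
\State \Return \Call{Stable}{$\Gamma[R']$}
\EndFunction
\end{algorithmic}
\end{algorithm}

\begin{lemma}
\label{lem:round}
For a sparse pair, Algorithm~\ref{algo:sample} returns a feasible set and, apart from its call to \textsc{Stable}, runs in time $(kn)^{O(1)}$. The best of $12/p$ independent rounds has ratio $4\rho(d)/p$.
\end{lemma}
\begin{proof}
An element $s\in R$ is in a circuit of $\mat_i$ of size at least three within $R$ if and only if it is spanned by the elements of $R$ that are neither equal nor parallel to it in $\mat_i$. Hence $R_1$ can be computed by Gaussian elimination. The graph $\Gamma[R']$ has maximum degree at most $d$. The set $R'$ contains no circuit of size three or more, and a stable set of $\Gamma$ contains no circuit of size two. The output is therefore feasible.

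Fix $s\in U$ and condition on $s\in R$. Since $Ap\le1/2$, Theorem~\ref{theo:circuits} gives
\[
\Pr[s\in R_1\mid s\in R]\le k\sum_{t\ge3}A^tp^{t-1}\le2kA^3p^2\le\tfrac14 .
\]
The expected number of neighbours of $s$ in $R$ is at most $A^2kp\le d/4$. By Markov's inequality, $\Pr[s\in R_2\mid s\in R]\le1/4$. Thus $\Pr[s\in R']\ge p/2$.

Let $B^*$ be an optimal solution. The set $B^*\cap R'$ is stable in $\Gamma[R']$. Its size is at most $\opt$ and has expectation at least $p\,\opt/2$, so it is at least $p\,\opt/4$ with probability at least $p/4$. A round therefore returns at least $p\,\opt/(4\rho(d))$ cycles with probability at least $\frac23\cdot\frac p4=\frac p6$. All $12/p$ rounds fail with probability at most $e^{-2}<1/3$.
\qed
\end{proof}

\begin{theorem}
\label{theo:approx}
Let $(\Delta,\gamma)$ be a sparse pair. On $\inst(\Delta,\gamma)$, \MMCBI has randomized algorithms with
\begin{enumerate}
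\item ratio $\widetilde O(k/\log^2k)$ and running time $2^{O(\sqrt k)}n^{O(1)}$;
\item ratio $O(k\log\log k/\log k)$ and running time $(kn)^{O(1)}$.
\end{enumerate}
\end{theorem}
\begin{proof}
Consider maximum stable set in graphs with $N$ vertices and maximum degree $d$. Bansal, Gupta and Guruganesh~\cite{BGG} achieve $\rho(d)=\widetilde O(d/\log^2d)$ in time $2^{O(d)}N^{O(1)}$. Halperin~\cite{Halperin} achieves $\rho(d)=O(d\log\log d/\log d)$ in time $N^{O(1)}$. Use these algorithms in Lemma~\ref{lem:round}, and note that $d/p=O(k)$ and $\log d=\Theta(\log k)$.
\qed
\end{proof}

\begin{theorem}
\label{theo:fpt}
Let $(\Delta,\gamma)$ be a sparse pair. On $\inst(\Delta,\gamma)$, \MCBI can be solved in deterministic time $(O(k))^K(kn)^{O(1)}$. In particular, it is FPT with respect to $K$ when $k=n^{o(1)}$.
\end{theorem}
\begin{proof}
Sample each element of $U$ independently with probability $p'=1/(4A^2k)$. Delete every element that lies in a circuit of some $\mat_i$ contained in the sample. What remains is feasible. By Theorem~\ref{theo:circuits}, a sampled element is deleted with probability at most
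\[
k\sum_{t\ge2}A^t(p')^{t-1}\le2kA^2p'=\tfrac12 .
\]
Hence $\opt\ge|U|/(8A^2k)$.

If $|U|\ge8A^2kK$, the answer is therefore yes. Otherwise we test each of the $\binom{|U|}{K}\le(8eA^2k)^K$ subsets of size $K$. If $k=n^{o(1)}$, this number is at most $n$ once $n$ exceeds a function of $K$, and it is bounded by a function of $K$ for smaller $n$.
\qed
\end{proof}

Theorems~\ref{theo:general}, \ref{theo:hard:dense}, \ref{theo:hard:all} and~\ref{theo:approx}, together with the polynomial cases of~\cite{AWWMB}, give the trichotomy.

\begin{corollary}
Assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$, and fix $\Delta$ and $\gamma$. As the constant $k$ grows, the best ratio achievable in randomized polynomial time for \MMCBI with $k$ graphs on $\inst(\Delta,\gamma)$ is
\begin{enumerate}
\item equal to $1$, if $\Delta\le2$, $\gamma\le3$ or $(\Delta,\gamma)=(3,4)$;
\item between $\Omega(k/\log^2k)$ and $\widetilde O(k/\log^2k)$, if $(\Delta,\gamma)$ is one of $(3,5)$, $(3,6)$, $(3,7)$, $(4,4)$, $(5,4)$;
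\item $(1/4+o(1))k$ in all other cases.
\end{enumerate}
\end{corollary}

\section{Concluding remarks}
\label{sec:conclu}

The NP-hard cases of \MMCBI split into two groups, according to whether a single graph can make arbitrarily many relevant cycles pairwise parallel. This one property determines both the growth of the approximation ratio and the number of graphs needed for W[1]-hardness.

For the sparse pairs, a factor polynomial in $\log\log k$ remains between our bounds. It comes from the stable set subroutine, and Lemma~\ref{lem:round} transfers any improvement of that subroutine. We have not optimized the constant $A$, so the gain for these pairs is asymptotic, and the best ratios for small $k$ are not determined here. Our results also do not address the other question of~\cite{AWWMB}, which concerns graphs that differ in few edges.

\appendix

\section{Proof of Lemma~\ref{lem:levels}}
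\label{app:proof}

\begin{proof}
Let $\nu=\dim Z(G)$. For a cycle basis $B'$, let $b_l$ be the number of its members of length less than $l$. Then $b_l\le\dim S_l(G)$, and the total length of $B'$ is $\sum_{l\ge1}(\nu-b_l)$.

Equality $b_l=\dim S_l(G)$ holds for all $l$ exactly when, for all $l$, the members of length $l$ give a basis of $S_{l+1}(G)/S_l(G)$. This quotient is spanned by the cycles of length $l$. We may therefore choose such a basis separately for each $l$, and the union of the choices is a cycle basis. The minimum cycle bases are thus exactly these unions.

A set $B$ is contained in such a union if and only if, for each $l$, its members of length $l$ extend to a basis of $S_{l+1}(G)/S_l(G)$ made of cycles of length $l$. This holds exactly when they are linearly independent modulo $S_l(G)$.
\qed
\end{proof}

\end{document}
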